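# Exact Time-Invariant Linear Distributed Gradient Methods Amplify Independent Noise at Individual Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ networked agents that minimize a sum of smooth, strongly convex functions using unbiased stochastic gradients of bounded variance. Our measure is the worst-case, time-averaged mean-square error that the noise causes at a single agent. For the nested method NEAR-DGD this error is bounded independently of $n$, but with a fixed number of consensus steps the method is biased. We show that removing the bias forfeits this guarantee within a broad class: time-invariant linear methods that use one gradient and a fixed number of communication rounds per iteration, and that converge linearly with constants independent of $n$. On every large network of bounded degree, each such method has error $\Omega(\log\log n)$ at some agent, even with unlimited memory and full knowledge of the network. For a fixed protocol with finite memory, the bound rises to $\Omega(\log n)$ on Ramanujan graphs, and this order is attained. Unlimited memory lowers the error to $O((\log n)^\epsilon)$ for any $\epsilon>0$. The lower bounds use scalar functions with a common minimizer and additive noise that is independent, though not identically distributed.

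## I. INTRODUCTION

Suppose that $n$ agents, placed at the nodes of a connected graph, wish to find
$$x^\star=\arg\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x),$$
where agent $i$ observes only noisy gradients of $f_i$. Each agent acts on its own estimate of $x^\star$, so guarantees for individual agents are of direct interest.

Iakovidou and Wei [1] give such a guarantee for the stochastic version of NEAR-DGD [2], which follows each gradient step by $t$ consensus steps. Their bound on the local iterates has two weaknesses: it contains a noise term proportional to $n$, and a bias that vanishes only as $t\to\infty$. They conclude that their method must increase $t$ to suppress the network error. On the basis of an experiment, they also suggest that it may tolerate strong noise better than its competitors.

The first weakness is easy to remove. The second appears to be cured by bias correction, as in EXTRA [3], exact diffusion [4] and stochastic gradient tracking (DSGT) [5]. However, the analyses in [4]–[8], with and without correction, concern errors summed or averaged over the agents. These include the recent lower bounds of [8] in terms of the spectral gap. A bound on the average still allows one agent's error to be $n$ times larger.

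The closest work on individual agents is by Colla and Hendrickx [9]. They compute numerically that the worst agent of noiseless EXTRA deteriorates sublinearly in $n$, for averaging matrices that may have negative entries. Sundararajan, Van Scoy and Lessard [10] express exactness through transfer functions, a viewpoint that we adopt. In control, disturbances are known to grow along vehicle strings [11], and noise limits distributed integral control on lattices [12]. Those networks mix ever more slowly as they grow. We know of no earlier lower bound on the error of a single agent that holds for a whole class of methods at a fixed spectral gap.

Our results are summarized below. The classes of methods, and the meaning of "exact", are defined in Section II.

| Method | Noise error of the worst agent | Networks |
|---|---|---|
| NEAR-DGD (Theorem III.5) | $O(1)$ | all |
| Any exact time-invariant linear method (Theorem III.6) | $\Omega(\log\log n)$ | all of bounded degree |
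| Any fixed exact finite-memory protocol (Theorem III.7) | $\Omega(\log n)$ | Ramanujan graphs of [19] |
| A finite-memory primal-dual protocol (Theorem III.8) | $O(\log n)$ | all with a fixed gap |
| An exact method with growing memory (Theorem III.9) | $O((\log n)^\epsilon)$ | all with a fixed gap |
| DSGT, EXTRA and exact diffusion with a fixed small steplength (Corollary IV.1) | $n^{\Omega(1)}$ | Ramanujan graphs of [19] |

On quadratics with a common curvature, independent noise causes no growth in $n$. The main step is to show that a small ripple in the objectives turns independent, zero-mean noise into a bias with any prescribed pattern of signs. This resembles rectification in Brownian ratchets [13]. We also use radial analysis on trees [14], and a variant of the Puiseux description of stable polynomials by Bickel, Knese, Pascoe and Sola [15].

Section II defines the methods and Section III contains the analysis. Section IV applies it to standard algorithms, and Section V concludes.

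### A. Notation

Boldface lowercase letters stack local variables, and an $n\times n$ matrix acts on such a stack blockwise. We write $J=\frac1n1_n1_n^T$, and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. Graph distance is $d(i,j)$, the open unit disk is $\mathbb D$, and $\mathrm i=\sqrt{-1}$. Inequalities between vectors are entrywise. Constants $c,C>0$ never depend on $n$ or $\sigma$ and may change between lines. Symbols introduced in a proof are local to it.

### B. Assumptions

**Assumption I.1 (Objectives).** Every $f_i$ is $\mu$-strongly convex and $L$-smooth, where $0<\mu<L$. We set $a=(\mu+L)/2$ and $\kappa=L/\mu$.

**Assumption I.2 (Noise).** Agent $i$ observes $g_{i,k}=\nabla f_i(x_{i,k})+e_{i,k}$. Conditionally on the past, $e_{1,k},\dots,e_{n,k}$ are independent, with mean zero and second moment at most $\sigma^2$.

**Assumption I.3 (Network).** We have $n\ge2$. The matrix $W$ is symmetric, nonnegative and doubly stochastic, with $w_{ij}>0$ exactly when $d(i,j)\le1$. It satisfies $\|W-J\|_2\le\beta$ for some $\beta\in(0,1)$.

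Let $\mathcal W_\beta$ denote the set of these matrices, of all sizes. Put $\Lambda=I-W$ and $M=\lceil\log n/\log(1/\beta)\rceil$. Then
$$(W^l)_{ij}\le 1/n+\beta^l\le 2/n\qquad(l\ge M).\tag{1}$$

Let $x^\circ_{i,k}$ be the iterates of a method run with exact gradients. The *noise error* of agent $i$ is
$$\mathcal E_i=\sup\ \limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|x_{i,k}-x_{i,k}^\circ\|^2,$$
where the supremum is over all instances satisfying Assumptions I.1 and I.2. If $x_{i,k}^\circ\to x^\star$, we may replace $x_{i,k}^\circ$ by $x^\star$. In all our lower bounds, $x_{i,k}^\circ=x^\star=0$.

## II. ALGORITHMS

All methods start at $\mathbf x_0=0$.

### A. The stochastic NEAR-DGD method

The iteration of [1] is
$$\mathbf x_{k+1}=W^{t(k+1)}(\mathbf x_k-\alpha\mathbf g_k).$$
It is called NEAR-DGD$^t$ when $t(k)=t$, and NEAR-DGD$^+$ when $t(k)=k$.

### B. Exact time-invariant linear methods

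A *time-invariant linear method with $t$ rounds* has the form
$$\mathbf x_k=\sum_{l=1}^kP_l\,\mathbf g_{k-l},\qquad (P_l)_{ij}=0\ \text{ if }\ d(i,j)>tl .$$
Memory and message length are unrestricted. The real matrices $P_l$ may depend on the whole network.

Let $P(\zeta)=\sum_lP_l\zeta^l$, and define the formal power series $H(\zeta)=\sum_{l\ge1}h_l\zeta^l=(I-aP(\zeta))^{-1}P(\zeta)$. Then $(h_l)_{ij}=0$ for $d(i,j)>tl$, and
$$\mathbf x_k=\sum_{l=1}^kh_l\,(\mathbf g_{k-l}-a\mathbf x_{k-l}).\tag{2}$$

Put $S_k=\sum_{l\le k}h_l$. On the noiseless quadratics $f_i(x)=\frac a2x^2+b_ix$, the iterate is $S_k\mathbf b$ and the stacked solution is $-J\mathbf b/a$. We call the method *$(C_0,\rho)$-exact*, where $0<\rho<1$, if
$$\|aS_k+J\|_2\le C_0\rho^k\qquad(k\ge0).\tag{3}$$
Thus we require linear convergence only on these quadratics. Condition (3) implies $C_0\ge1$ and
$$\sum_l\|h_l\|_2\le\Gamma:=\frac{2C_0}{a(1-\rho)}.$$

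A *finite-memory protocol* stores a fixed number of vectors per agent and iterates
$$\mathbf q_{k+1}=\mathsf A(W)\mathbf q_k+\mathsf B(W)\mathbf g_k,\qquad \mathbf x_k=\mathsf C(W)\mathbf q_k,\qquad \mathbf q_0=0 .$$
The blocks of $\mathsf A,\mathsf B,\mathsf C$ are fixed polynomials. They may be tuned to $\mu$, $L$ and $\beta$, but not to $n$. The protocol is *exact on a family* of networks if (3) holds on the family with common constants. Its $H(\zeta)$ is obtained by substituting $W$ for $\lambda$ in the rational function
$$\zeta\,\mathsf C(\lambda)\big(I-\zeta(\mathsf A+a\mathsf B\mathsf C)(\lambda)\big)^{-1}\mathsf B(\lambda)=\frac{N(\zeta,\lambda)}{D(\zeta,\lambda)},$$
where the polynomials $N$ and $D$ are coprime.

### C. Two methods for the upper bounds

The first is a primal-dual protocol of a classical type (compare [16]):
$$\mathbf x_{k+1}=\mathbf x_k-\alpha(\mathbf g_k+\mathbf y_k),\qquad \mathbf y_{k+1}=\mathbf y_k+\eta\Lambda\mathbf x_k,\qquad\mathbf y_0=0.\tag{4}$$

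The second averages dynamic consensus filters [17] over a continuum of speeds. Fix $\delta>0$ and put $v_0=e^{-1/\delta}$. Let $V$ be uniform on $[\frac14,\frac12]$ and, given $V$, let $v$ have density $\delta/v$ on $[v_0V,V]$. Starting from $\mathbf r_{-1}=\mathbf y^v_{-1}=0$, iterate
$$\mathbf r_k=\mathbf x_k-\mathbf g_k/a,\qquad \mathbf y_k^v=(I-v\Lambda)\mathbf y_{k-1}^v+\mathbf r_k-\mathbf r_{k-1},\qquad \mathbf x_{k+1}=\mathbb E_v\,\mathbf y_k^v.\tag{5}$$
The average over $v$ is computed exactly. Since $\mathbf y_k^v$ is a polynomial of degree at most $k$ in $v$, iteration $k$ needs one communication round and $O(k)$ vectors per agent.

## III. CONVERGENCE ANALYSIS

### A. Preliminaries

In the first three lemmas, the method is $(C_0,\rho)$-exact with $t$ rounds, and the graph has maximum degree at most $\Delta$. A ball of radius $r$ then contains at most $(\Delta+1)^r$ agents. Constants depend only on $\mu,L,C_0,\rho,t,\Delta$. Let $k_0\ge1$ be the least integer with $C_0^2\sum_{k\ge k_0}\rho^{2k}\le1/64$.

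**Lemma III.1 (Responsive agents).** *For every $u\in[0,1]^n$, at least $3n/4$ agents $i$ satisfy $|((aS_k+J)u)_i|\le1/4$ for all $k\ge k_0$.*

*Proof.* By (3), $\sum_{k\ge k_0}\|(aS_k+J)u\|^2\le n/64$. Each agent that violates the claim contributes more than $1/16$ to this sum. ∎

Let $\mathcal G$ be the set of agents with this property for $u=1_n$. For a finite-memory protocol, $S_k1_n$ is a constant vector, so $\mathcal G$ contains every agent.

The next lemma converts unbiased noise into a bias whose signs we can choose.

**Lemma III.2 (Rectification).** *The set $\mathcal G$ can be partitioned into at most $C$ classes with the following property. Given a class $\mathcal S$ and signs $s_{j,k}\in\{\pm1\}$, there is a scalar instance in which every $f_j$ is minimized at $0$, all noises are independent, and $b_{j,k}=\mathbb E[g_{j,k}-ax_{j,k}]$ satisfies*
$$|b_{j,k}|\le C\sigma,\qquad b_{j,k}=0\quad (j\notin\mathcal S),\qquad s_{j,k}b_{j,k}\ge c\sigma\quad (j\in\mathcal S,\ k\ge k_0).$$

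*Proof. Step 1: a noise source for each agent.* Let $j\in\mathcal G$. The entries of row $j$ of $h_1,\dots,h_{k_0}$ have a sum of modulus at least $3/(4a)$. At most $k_0(\Delta+1)^{tk_0}$ of them are nonzero.

Choose a lag $r_j\le k_0$ and an agent $j'$ that together maximize $10^{-r_j}|(h_{r_j})_{jj'}|$. Put $q_j=(h_{r_j})_{jj'}$. For a constant $q_*>0$,
$$|q_j|\ge q_*,\qquad |(h_l)_{jj'}|\le10^{\,l-r_j}|q_j|\quad(l<r_j).\tag{6}$$

Greedy coloring splits $\mathcal G$ into at most $(\Delta+1)^{2tk_0}$ classes, within each of which distinct agents are more than $2tk_0$ apart. Fix a class $\mathcal S$. Its sources $j'$ are distinct, and $(h_l)_{ij'}=0$ whenever $i\ne j$ lie in $\mathcal S$ and $l\le k_0$.

*Step 2: the instance.* For a small constant $\varepsilon>0$, set
$$f_j(x)=\tfrac a2x^2-\varepsilon\,1_{\{j\in\mathcal S\}}\cos x .$$
For $j\in\mathcal S$, let $e_{j',k}=(Y_{j,k}-\tau_{j,k})/q_j$. Here the $Y_{j,k}$ are independent Gamma variables of scale $1$, with deterministic shapes $\tau_{j,k}\in[1,31]$ chosen below. All other noises are zero.

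The noises are centered, with variance at most $\sigma_0^2:=31/q_*^2$. If $\varepsilon\le(L-\mu)/2$, Assumption I.1 holds. By (2), $\mathbf x_k=\mathbf z_k+\mathbf y_k$, where
$$\mathbf z_k=\sum_lh_l\mathbf e_{k-l},\qquad \mathbf y_k=\varepsilon\sum_lh_l\,(1_{\mathcal S}\sin\mathbf x_{k-l}).$$

*Step 3: $\mathbf y$ is nearly deterministic.* Compare two noise sequences over a finite horizon, using the Euclidean norm over agents and times. Their differences satisfy
$$\|\mathbf x-\mathbf x'\|\le\Gamma\|\mathbf e-\mathbf e'\|+\varepsilon\Gamma\|\mathbf x-\mathbf x'\|,\qquad\|\mathbf y-\mathbf y'\|\le\varepsilon\Gamma\|\mathbf x-\mathbf x'\|.$$
Hence, for $\varepsilon\Gamma\le1/2$, each $y_{j,k}$ is a $2\varepsilon\Gamma^2$-Lipschitz function of the noise.

A log-concave real random variable $Y$ satisfies $\operatorname{Var}F(Y)\le12\operatorname{Var}(Y)\,\mathbb EF'(Y)^2$ for Lipschitz $F$ [18]. This Poincaré inequality tensorizes, and Gamma laws of shape at least $1$ are log-concave. Therefore, for every choice of shapes,
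$$\mathbb E|y_{j,k}-\mathbb Ey_{j,k}|\le2\sqrt{12}\,\sigma_0\Gamma^2\varepsilon.\tag{7}$$

*Step 4: steering the phase.* If $Y$ is Gamma with shape $\tau$, then
$$\mathbb Ee^{\mathrm iu(Y-\tau)}=(1+u^2)^{-\tau/2}e^{-\mathrm i\tau\vartheta(u)},\qquad\vartheta(u)=u-\arctan u .$$
The modulus is at least $e^{-\tau u^2/2}$. By independence, $\chi_{j,k}=\mathbb Ee^{\mathrm iz_{j,k}}$ therefore satisfies
$$|\chi_{j,k}|\ge e^{-\operatorname{Var}(z_{j,k})/2}\ge\chi_0:=e^{-\sigma_0^2\Gamma^2/2}.$$

Let $\Theta_{j,k}=\arg\chi_{j,k}+\mathbb Ey_{j,k}$. Suppose that all shapes before time $k$ have been chosen. For $j\in\mathcal S$, the phase $\Theta_{j,k+r_j}$ is a sum of four contributions:

1. The noises and sine terms from before time $k$ contribute an amount that is already determined.
2. The noise $e_{j',k}$ contributes $-\tau_{j,k}\vartheta(1)$.
3. Later noises at $j'$ contribute at most $\frac{31}3\sum_{l\ge1}10^{-3l}<0.02$ in modulus, by (6) and $|\vartheta(u)|\le|u|^3/3$.
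4. Sine terms from time $k$ onward contribute at most $\varepsilon\Gamma(\Delta+1)^{tk_0}$ in modulus. This is below $0.1$ for small $\varepsilon$.

By Step 1, noises at the other sources from time $k$ onward do not enter $z_{j,k+r_j}$.

Since $30\,\vartheta(1)>2\pi$, we can choose $\tau_{j,k}\in[1,31]$ so that the first two contributions add up to $s_{j,k+r_j}\pi/2$ modulo $2\pi$. Proceeding inductively gives $s_{j,k}\sin\Theta_{j,k}\ge1/2$ for all $j\in\mathcal S$ and $k\ge k_0$.

*Step 5: conclusion.* We have $\mathbb E\sin(z_{j,k}+\mathbb Ey_{j,k})=|\chi_{j,k}|\sin\Theta_{j,k}$. Take $\varepsilon$ small enough that the right side of (7) is at most $\chi_0/4$. Then
$$s_{j,k}b_{j,k}=\varepsilon s_{j,k}\mathbb E\sin x_{j,k}\ge\varepsilon\chi_0/4,$$
while $|b_{j,k}|\le\varepsilon$ always.

Finally, put $\ell=\sigma/\sigma_0$, and replace $f_j$ by $\ell^2f_j(\cdot/\ell)$ and $\mathbf e$ by $\ell\mathbf e$. This multiplies the iterates and the $b_{j,k}$ by $\ell$, and makes the noise variance at most $\sigma^2$. ∎

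We use this freedom to make the biases of many agents add up at a single one.

**Lemma III.3 (From gain to error).** *For disjoint sets $A_1,\dots,A_Q\subseteq\mathcal G$, points $\zeta_1,\dots,\zeta_Q$ on the unit circle, and any agent $i$,*
$$\mathcal E_i\ge c\sigma^2\sum_{q=1}^Q\gamma_q^2,\qquad\text{where}\quad\gamma_q=\sum_{j\in A_q}|H_{ij}(\zeta_q)|.$$

*Proof.* By conjugation and continuity, we may assume that $\zeta_q=e^{\mathrm i\omega_q}$ with distinct $\omega_q\in(0,\pi)$. Define
$$T_k=\sum_q\gamma_q\cos(\omega_qk),\qquad U_{j,k}=\sum_{l\ge1}(h_l)_{ij}T_{k+l}=\sum_q\gamma_q\operatorname{Re}\big(H_{ij}(\zeta_q)\zeta_q^k\big).$$
The time average of $U_{j,k}\zeta_q^{-k}$ tends to $\gamma_qH_{ij}(\zeta_q)/2$. Using this for $j\in A_q$ and summing, we obtain
$$\sum_{j\in\mathcal G}\liminf_K\frac1K\sum_{k<K}|U_{j,k}|\ge\frac12\sum_q\gamma_q^2 .$$

Some class $\mathcal S$ of Lemma III.2 carries a constant fraction of the left side. Apply that lemma with $s_{j,k}$ the sign of $U_{j,k}$. By (2) and the geometric decay of $h_l$,
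$$\sum_{k<K}T_k\,\mathbb Ex_{i,k}=\sum_{j\in\mathcal S}\sum_{k<K}b_{j,k}U_{j,k}+O(1)\qquad(K\to\infty).$$
After division by $K$, the right side has lower limit at least $c\sigma\sum_q\gamma_q^2$. The time average of $T_k^2$ tends to $\frac12\sum_q\gamma_q^2$. The claim follows from the Cauchy–Schwarz inequality and $\mathbb Ex_{i,k}^2\ge(\mathbb Ex_{i,k})^2$. ∎

The last preliminary result locates the poles of a finite-memory protocol. It is a variant of the Puiseux factorization in [15], and we include a direct proof.

**Lemma III.4 (Zeros near the boundary).** *Let $F(s,\nu)$ be analytic near the origin, with $F(0,0)=0$ and with neither $F(\cdot,0)$ nor $F(0,\cdot)$ identically zero. Suppose that, for some $C$, it has no zeros near the origin with $\operatorname{Re}s>0$ and $\operatorname{Re}\nu>C|\nu|^2$. Then, up to a nonvanishing analytic factor,*
$$F(s,\nu)=\prod_{l=1}^d\big(\nu-\nu_l(s)\big),\qquad\nu_l(s)=-c_ls+O(|s|^2),\quad c_l>0 .$$
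*In particular, $F(\cdot,0)$ and $F(0,\cdot)$ both vanish to order $d\ge1$.*

*Proof.* The Weierstrass and Puiseux theorems give the factorization. Each root has the form $\phi(\tau)$, where $\tau^q=s$, $\phi$ is analytic, and $F(\tau^q,\phi(\tau))\equiv0$. Since $F(\cdot,0)\not\equiv0$, we can write $\phi(\tau)=b\tau^r+\cdots$ with $b\neq0$.

By hypothesis and continuity, $\operatorname{Re}\phi\le C|\phi|^2$ for small $\tau$ with $\operatorname{Re}\tau^q\ge0$. Letting $\tau\to0$ along rays gives the following inclusion between subsets of the unit circle:
$$\{\operatorname{Re}\tau^q\ge0\}\subseteq\{\operatorname{Re}(b\tau^r)\le0\}.$$
Each set is a finite union of closed arcs of total length $\pi$, so the two are equal. Hence $r=q$ and $b<0$.

Suppose that the next nonzero term is $b'\tau^{r'}$ with $q<r'<2q$. On the $2q$ rays where $\tau^q$ is imaginary, we must have $\operatorname{Re}(b'\tau^{r'})\le0$. At the unit points of these rays, the numbers $b'\tau^{r'}$ form a geometric progression with ratio $e^{\mathrm i\pi r'/q}$ and sum zero. So they are all purely imaginary, and the ratio is real. This contradicts $1<r'/q<2$. ∎

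### B. Main Results

We begin with the benchmark. This elementary estimate removes the factor $n$ from the noise term in the bound of [1] on local iterates.

**Theorem III.5 (NEAR-DGD protects every agent).** *Let $0<\alpha\le2/(\mu+L)$ and $\gamma=\mu L/(\mu+L)$. For NEAR-DGD$^t$, every agent $i$ and every $k$,*
$$\mathbb E\|x_{i,k}-x_{i,k}^\circ\|^2\le\frac{\alpha\sigma^2}{2\gamma}\Big(\frac1n+\beta^{2t}\Big).$$
*For NEAR-DGD$^+$, we have $\mathcal E_i\le\alpha\sigma^2/(2\gamma n)$.*

*Proof.* Let $m_k$ be the maximum of the left side over $i$. The map $x\mapsto x-\alpha\nabla f_j(x)$ multiplies squared distances by at most $1-2\alpha\gamma$. The rows of $W^t$ are probability vectors, and $\sum_j(W^t)_{ij}^2=(W^{2t})_{ii}\le1/n+\beta^{2t}$. Jensen's inequality and Assumption I.2 give
$$m_{k+1}\le(1-2\alpha\gamma)m_k+\alpha^2\sigma^2\big(1/n+\beta^{2t(k+1)}\big).$$
Both claims follow, since $m_0=0$. ∎

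We now show that exact methods admit no such guarantee. The reason is that an agent must first rely on nearby data and later withdraw its weight from them. This happens once at every scale of distance.

**Theorem III.6 (Lower bound with unlimited memory).** *There are $c>0$ and $n_0$, depending only on $\mu,L,C_0,\rho,t,\Delta$, with the following property. On any network with $n\ge n_0$ agents and maximum degree at most $\Delta$, every $(C_0,\rho)$-exact time-invariant linear method with $t$ rounds has*
$$\mathcal E_i\ge c\,\sigma^2\log\log n$$
*for at least $3n/4$ agents $i$. The hard instance depends on $i$.*

*Proof.* Let $\pi_k$ be row $i$ of $-aS_k$, viewed as a signed measure on the agents. By Lemma III.1 with $u=1_{\mathcal G}$, at least $3n/4$ agents $i$ have $\pi_k(\mathcal G)\ge1/2$ for all $k\ge k_0$. Fix one of them, and let $B_r$ be the ball of radius $r$ around it.

Choose an integer $R\ge k_0$ with $C_0\rho^R(\Delta+1)^{1/2}\le1/8$. If $r\ge1$, $(\Delta+1)^r\le n/8$ and $k\ge Rr$, then (3) gives
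$$|\pi_k(B_r\cap\mathcal G)|\le|B_r|/n+C_0\rho^k|B_r|^{1/2}\le1/4 .$$

Put $r_q=(2tR)^q$ and $A_q=\mathcal G\cap(B_{r_{q+1}}\setminus B_{r_q})$. We keep the indices $q\ge1$ with $(\Delta+1)^{r_q}\le n/8$, of which there are at least $c\log\log n$. Since $\pi_k$ is supported in $B_{tk}$,
$$\pi_k(A_q)\ge1/4\qquad(Rr_q\le k\le2Rr_q).$$

Now feed a sequence of $2Rr_q$ ones into the scalar filter $\sum_{j\in A_q}H_{ij}(\zeta)$. Its output at time $k\le2Rr_q$ is $-\pi_k(A_q)/a$, so the output has energy at least $Rr_q/(16a^2)$. By Parseval's identity, there is a point $\zeta_q$ on the unit circle with
$$\Big|\sum_{j\in A_q}H_{ij}(\zeta_q)\Big|^2\ge\frac1{32a^2}.$$
Lemma III.3 completes the proof. ∎

Finite memory makes the loss exponentially larger. Fix $\Delta\ge3$ and $0<w<1/\Delta$, and put $w_0=1-\Delta w$. For a $\Delta$-regular graph with adjacency matrix $\mathrm{Adj}$, consider
$$W=w_0I+w\,\mathrm{Adj}.\tag{8}$$
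Let $\mathcal O\subset\mathbb C$ be the open region enclosed by the ellipse
$$\lambda(\theta)=w_0+we^{-\mathrm i\theta}+(\Delta-1)we^{\mathrm i\theta}=w_0+\Delta w\cos\theta+\mathrm i(\Delta-2)w\sin\theta .$$

We recall the following result of [19]. If $\Delta-1$ is a prime congruent to $1$ modulo $4$, there are arbitrarily large connected, non-bipartite $\Delta$-regular graphs with girth at least $\frac23\log_{\Delta-1}n$, whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{\Delta-1}$. Equipped with (8) and $w=1/(\Delta+1)$, we call them *Ramanujan networks*. For any $\beta$, they lie in $\mathcal W_\beta$ once $\Delta$ is large enough.

**Theorem III.7 (Lower bound with finite memory).** *Let a finite-memory protocol be exact on a family of networks (8) whose girths $g$ are unbounded. For all members with $g$ large,*
$$\max_i\mathcal E_i\ge c\,\sigma^2g .$$
*If $D$ has a zero in $\mathbb D\times\mathcal O$, the bound improves to $\sigma^2e^{cg}$. The constants may depend on the protocol and the family.*

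*In particular, for every $\beta\in(0,1)$, every finite-memory protocol that is exact on $\mathcal W_\beta$ has $\max_i\mathcal E_i\ge c\sigma^2\log n$ on an infinite sequence of Ramanujan networks in $\mathcal W_\beta$.*

*Proof.* Let $m=\lfloor g/2\rfloor-1$. By Lemma III.3 with $Q=1$ and the maximum principle,
$$\max_i\mathcal E_i\ge c\sigma^2\max_{|\zeta|\le1}\|H(\zeta)\|_\infty^2 .$$
The power series identity $H(\zeta)D(\zeta,W)=N(\zeta,W)$ holds for $|\zeta|<1/\rho$. Hence, for any vector $u$,
$$\|H(\zeta)\|_\infty\,\|D(\zeta,W)u\|_\infty\ge\|N(\zeta,W)u\|_\infty.\tag{9}$$

Fix an agent $o$. The ball of radius $m$ around $o$ is a tree. For a radial vector $u_j=\varphi(d(o,j))$ and $1\le r=d(o,j)\le m$, we therefore have
$$(Wu)_j=w_0\varphi(r)+w\varphi(r-1)+(\Delta-1)w\varphi(r+1).\tag{10}$$

*Case 1: $D$ has a zero $(\zeta_0,\lambda_0)$ in $\mathbb D\times\mathcal O$.* Zeros of a polynomial in two variables are not isolated, while coprime polynomials have finitely many common zeros. So we may assume that $N(\zeta_0,\lambda_0)\ne0$.

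Define $\varphi$ by $\varphi(0)=1$, by $w_0+\Delta w\varphi(1)=\lambda_0$, and by setting the right side of (10) equal to $\lambda_0\varphi(r)$. The characteristic roots of this recurrence solve
$$w_0+w/z+(\Delta-1)wz=\lambda_0 .$$
They have modulus $(\Delta-1)^{-1/2}$ when $\lambda_0=w_0$, and they can reach the unit circle only when $\lambda_0\in\partial\mathcal O$. Since $\mathcal O$ is connected, $|\varphi(r)|\le C\varrho^r$ for some $\varrho<1$.

Let $u$ be the corresponding radial vector, set to zero beyond radius $m$. Then $u_o=1$ and $\|(W-\lambda_0I)u\|_\infty\le C\varrho^m$. Because $\|W\|_\infty=1$,
$$\|D(\zeta_0,W)u\|_\infty\le C\varrho^m,\qquad\|N(\zeta_0,W)u\|_\infty\ge|N(\zeta_0,\lambda_0)|-C\varrho^m .$$
Now (9) gives $\|H(\zeta_0)\|_\infty\ge c\varrho^{-m}$, which proves the exponential bound.

*Case 2: $D$ has no zero in $\mathbb D\times\mathcal O$.* We show that $\|H(\zeta)\|_\infty\ge c\sqrt m$ at some point of the unit circle.

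*Step 1: consequences of exactness.* Since $H(1)=-J/a$, we have $N(1,\lambda)=0$ at every eigenvalue $\lambda\ne1$ of every $W$ in the family. There are infinitely many such eigenvalues, because $I,W,\dots,W^m$ are linearly independent. Thus $N(1,\cdot)\equiv0$, and $D(1,\cdot)\not\equiv0$ by coprimality.

On the vector $1_n$, the matrix $H(\zeta)$ acts as a scalar analytic function with value $-1/a$ at $\zeta=1$. Hence $N(\cdot,1)$ and $D(\cdot,1)$ vanish to the same order there. This order is positive because $N(1,1)=0$, and finite by coprimality.

Write $\widetilde D(s,\nu)=D(e^{-s},1-\nu)$, and define $\widetilde N$ likewise. The region $\mathcal O$ contains a disk tangent to its boundary at $1$, so Lemma III.4 applies to $\widetilde D$. Let $c_1,\dots,c_d$ be the resulting slopes.

*Step 2: a slope that the numerator cannot cancel.* Let $N_*$ be the homogeneous part of degree $d$ in the Taylor series of $\widetilde N$. By Step 1, it contains $s^d$ but not $\nu^d$. So $N_*(1,\cdot)$ is a nonzero polynomial of degree less than $d$.

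Consequently, some slope $c_*$, occurring $e$ times among $c_1,\dots,c_d$, is such that $N_*(1,\cdot)$ vanishes at $-c_*$ to an order $e'$ with $0\le e'<e$.

Put $\omega=m^{-1/2}$, $s=\mathrm i\omega$ and $\nu=-c_*s+\omega^2\xi$. For bounded $\xi$, the factorization gives
$$|\widetilde D(s,\nu)|\le C\omega^{d+e}.\tag{11}$$
Next, expand $\widetilde N(s,-c_*s+y)=\sum_ln_l(s)y^l$. The coefficient of $s^{d-e'}$ in $n_{e'}$ is nonzero, so $|n_{e'}(s)|\ge c\omega^{d-e'}$ for small $\omega$. As a polynomial in $\xi$, the function $\widetilde N(s,\nu)$ therefore has a coefficient of modulus at least $c\omega^{d+e'}$.

Consider the points $\nu=1-\lambda(\theta_l)$, where
$$\theta_l=\frac{c_*\omega}{(\Delta-2)w}+l\omega^2,\qquad 0\le l\le\deg_\lambda N .$$
The function $1-\lambda(\theta)$ is analytic and equals $-\mathrm i(\Delta-2)w\theta+O(\theta^2)$. So the corresponding values of $\xi$ are bounded and pairwise separated by a constant. By Lagrange interpolation, one of these angles, $\theta$, satisfies
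$$|N(e^{-s},\lambda(\theta))|\ge c\,\omega^{d+e'}.\tag{12}$$

*Step 3: the test vector.* Fix a smooth function $\psi$, supported in $[\frac14,\frac34]$ and equal to $1$ near $\frac12$. Take $\varphi(r)=\psi(r/m)e^{\mathrm i\theta r}$.

By (10), the matrix $W-\lambda(\theta)I$ acts on the envelope $\psi$ as a bounded combination of first differences with step $1/m$. Hence, for each fixed $l$ and large $m$,
$$\|(W-\lambda(\theta)I)^lu\|_\infty\le Cm^{-l}.$$
Expand $D$ in powers of $\lambda-\lambda(\theta)$. Cauchy's estimates and (11) yield
$$\|D(e^{-s},W)u\|_\infty\le C\max_{|\lambda-\lambda(\theta)|\le1/m}|D(e^{-s},\lambda)|\le C\omega^{d+e}.$$

Near radius $\lfloor m/2\rfloor$ the envelope is constant, so at that radius $N(e^{-s},W)u=N(e^{-s},\lambda(\theta))u$. Combining (9) and (12), we obtain
$$\|H(e^{-s})\|_\infty\ge c\,\omega^{e'-e}\ge c\sqrt m.\qquad∎$$

The next theorem shows that the order $\log n$ is optimal for finite memory.

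**Theorem III.8 (Matching upper bound).** *Let $0<\alpha\le1/L$ and $\eta=\alpha\mu^2/16$. Protocol (4) is exact on $\mathcal W_\beta$. Without noise, it converges linearly to $x^\star$ under Assumption I.1. For every agent,*
$$\mathcal E_i\le\frac{8\alpha\sigma^2}{\mu}\Big(M+\frac{12\kappa}{1-\beta}\Big).$$

*Proof.* Translate coordinates so that $x^\star=0$. We suppress the index $k$ and mark the next iteration by $+$.

Let $u_i$ solve $\nabla f_i(u_i)=-y_i$, and put $z_i=x_i-u_i$. With $f_i^*$ the convex conjugate, the quantity $f_i^*(-y_i)+f_i(0)$ lies between $\frac\mu2\|u_i\|^2$ and $\frac L2\|u_i\|^2$. As a function of $y_i$, it is $1/\mu$-smooth with gradient $-u_i$. Denote its expectation by $V_i$, and set
$$X_i=\mathbb E\|x_i\|^2,\quad Z_i=\mathbb E\|z_i\|^2,\quad G_i=\sum_jw_{ij}\mathbb E\|u_i-u_j\|^2,\quad T_i=\mathbb E\|(\Lambda\mathbf x)_i\|^2 .$$
Jensen's inequality gives $T\le3(G+Z+WZ)$.

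With $\phi_i=\|x_i\|^2-\|z_i\|^2$, direct expansion shows that
$$\langle u_i,(\Lambda\mathbf x)_i\rangle=\tfrac12(\Lambda\phi)_i+\sum_jw_{ij}\Big(\tfrac12\|u_i-u_j\|^2-\langle u_i-u_j,z_j\rangle\Big).$$
Using smoothness, Young's inequality and $\alpha\mu\le1$, we obtain
$$\frac{V^+-V}\eta\le-\tfrac12\Lambda(X-Z)-\tfrac14G+WZ+\tfrac1{32}T.\tag{13}$$

A noiseless primal step shrinks the distance to $u_i$ by the factor $1-\alpha\mu$. Moreover, $u_i^+$ does not depend on the current noise, and $\|u_i^+-u_i\|\le\frac\eta\mu\|(\Lambda\mathbf x)_i\|$. With $B=\alpha\sigma^2/\mu$, convexity of the square gives
$$\frac{Z^+-Z}{\alpha\mu}\le-Z+\tfrac1{256}T+B1_n.\tag{14}$$

Define
$$U=\frac V\eta+\frac{4Z}{\alpha\mu},\qquad\Psi=\frac X2+Z,\qquad F=\frac G{12}+2Z .$$
Adding four times (14) to (13) and using $\frac3{64}T\le\frac16(G+Z+WZ)$, we get
$$U^+-U\le-\tfrac12\Lambda(X-Z)-\tfrac1{12}G+\tfrac32WZ-\tfrac72Z+4B1_n=-\Lambda\Psi-F+4B1_n.\tag{15}$$

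Next we bound $\Psi$ by $F$ on average. The vectors $p_i=\nabla f_i(u_i)-\nabla f_i(0)$ sum to zero, because $\sum_iy_i=0$. By cocoercivity, $\Sigma=\langle\mathbf p,\mathbf u\rangle$ satisfies
$$\Sigma=\langle\mathbf p,\mathbf u-J\mathbf u\rangle\le\sqrt{L\Sigma}\,\|\mathbf u-J\mathbf u\| .$$
Thus $\mu\|\mathbf u\|^2\le\Sigma\le L\|\mathbf u-J\mathbf u\|^2$. We also have $\sum_iG_i\ge2(1-\beta)\mathbb E\|\mathbf u-J\mathbf u\|^2$ and $\Psi_i\le\mathbb E\|u_i\|^2+2Z_i$. With $\chi=\kappa/(1-\beta)$, it follows that
$$\sum_i\Psi_i\le6\chi\sum_iF_i,\qquad\sum_iU_i\le C\sum_iF_i.\tag{16}$$

When $\sigma=0$, summing (15) over the agents and using (16) shows that $\sum_iU_i$ decays geometrically, at a rate independent of $n$. Furthermore $X\le CU$, and on the quadratics defining (3) the initial value of $\sum_iU_i$ is at most $C\|\mathbf b\|^2$. This proves exactness and linear convergence.

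In general, let $\overline\Psi$ be the average of $\Psi$ over $k<K$. Since $U\ge0$, telescoping (15) and using (16) give, as $K\to\infty$,
$$\overline\Psi\le W\overline\Psi+(4B+o(1))1_n,\qquad\frac1n\sum_i\overline\Psi_i\le24\chi B+o(1).$$
Iterate the first inequality $M$ times and apply (1). The result is $\overline\Psi_i\le48\chi B+4MB+o(1)$, and $X\le2\Psi$ completes the proof. ∎

Finally, we show that the finite-memory hypothesis cannot be dropped from Theorem III.7.

**Theorem III.9 (Unlimited memory beats finite memory).** *For every $\epsilon\in(0,1]$ there are $\delta$ and $C$, depending only on $\mu,L,\epsilon$, such that method (5) is exact on each $\mathcal W_\beta$ and*
$$\mathcal E_i\le C\sigma^2M^\epsilon$$
*for every agent. Without noise, the method converges linearly to $x^\star$ under Assumption I.1.*

*Proof.* On the quadratics defining (3), $\mathbf r_k=-\mathbf b/a$ for all $k\ge0$. Hence $-aS_{k+1}=\mathbb E_v(I-v\Lambda)^k$, and (3) holds with $\rho=1-v_0(1-\beta)/4$ and $C_0=1/\rho$.

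*Step 1: the filter is almost an average of powers of $W$.* Let $|\zeta|=1$ with $\zeta\ne1$. Put $u=\zeta^{-1}-1$ and $z(v)=v/(u+v)$. Then $|u+v|^2=v^2+(1-v)|u|^2$, so $|z(v)|<1$.

The transfer function from $\mathbf r$ to $\mathbb E_v\mathbf y^v$ is
$$\Phi(\zeta)=\mathbb E_v\,u(uI+v\Lambda)^{-1}=\sum_{j\ge0}\phi_jW^j,\qquad \phi_j=\mathbb E_v\frac{uv^j}{(u+v)^{j+1}} .$$
For $j\ge1$, integration against the density $\delta/v$ gives
$$\phi_j=\frac\delta j\big(Z_j(1)-Z_j(v_0)\big),\qquad Z_j(b):=\mathbb E\,z(bV)^j .$$

Let $0<b\le1$. Clearly $|Z_j(b)|\le1$. Since $|1-z(v)|\le|u|/v$, we also have $|1-Z_j(b)|\le4j|u|/b$. For $j\ge2$,
$$z(bV)^j=\frac{bV^2}{(j-1)u}\,\frac{d}{dV}z(bV)^{j-1},$$
and integration by parts gives $|Z_j(b)|\le4b/(j|u|)$. The same bound is immediate for $j=1$. Together these estimates imply
$$\sum_{j\ge1}\frac1j\,\big|Z_j(b)-1_{\{j|u|\le b\}}\big|\le12 .$$
Consequently,
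$$\sum_{j\ge1}|\phi_j|\le\delta\Big(24+\sum_{v_0<j|u|\le1}\frac1j\Big)\le\delta\Big(25+\log^+\frac1{\max\{v_0,|u|\}}\Big).$$
For the remaining coefficient,
$$|\phi_0|\le\delta\int_{v_0/4}^{1/2}\min\Big\{1+v,\frac{|u|}v\Big\}\frac{dv}v\le\delta\Big(3+\log^+\frac{|u|}{v_0}\Big).$$
Since $|u|\le2$ and $\delta\log(1/v_0)=1$, we conclude that
$$\sum_{j\ge0}|\phi_j|\le A:=1+30\delta,\qquad|\phi_j|\le2\delta/j\quad(j\ge1).\tag{17}$$

*Step 2: weights.* Let $c_l=(l+1)^{\epsilon-1}$. In the sum $\sum_{j=1}^l(c_{l-j}-c_l)/j$, the terms with $j\le(l+1)/2$ total at most $c_l$, and the others total at most $2c_l/\epsilon$. By (17),
$$\sum_{j=0}^l|\phi_j|\,c_{l-j}\le A'c_l,\qquad A':=A+6\delta/\epsilon.\tag{18}$$
The map $x\mapsto x-\nabla f_i(x)/a$ is $\theta$-Lipschitz with $\theta=(L-\mu)/(L+\mu)$. Choose $\delta$ small enough that $A'\theta<1$.

*Step 3: the noise error.* Fix $K$. Let $X_i$ and $R_i$ be the averages over $k<K$ of $\mathbb E\|x_{i,k}-x^\circ_{i,k}\|^2$ and $\mathbb E\|r_{i,k}-r^\circ_{i,k}\|^2$. Then
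$$R\le\theta^2X+(\sigma/a)^21_n.\tag{19}$$
Put $Q_i(\zeta)=\frac1K\mathbb E\big\|\sum_{k<K}(r_{i,k}-r^\circ_{i,k})\zeta^k\big\|^2$, and let $\int$ denote the average over the unit circle. By Parseval's identity, $\int Q=R$. Causality, Parseval's identity and Jensen's inequality give
$$X\le A\int\sum_j|\phi_j|\,W^jQ.\tag{20}$$
Averaging over the agents yields $\bar X\le A^2\bar R$, so (19) implies $\bar R\le C\sigma^2$.

Now fix $i$ and write $\langle X\rangle=\sum_{l<M}c_l(W^lX)_i$. Apply this functional to (20). Bound the terms with $l+j<M$ by (18), and the others by (1). This gives
$$\langle X\rangle\le AA'\langle R\rangle+2A^2\bar R\sum_{l<M}c_l\le(A'\theta)^2\langle X\rangle+C\sigma^2M^\epsilon .$$
Hence $X_i\le\langle X\rangle\le C\sigma^2M^\epsilon$.

*Step 4: noiseless convergence.* Let $r_i^\star=x^\star-\nabla f_i(x^\star)/a$, so that $J\mathbf r^\star=\mathbf x^\star$. The error $\mathbf x_{k+1}-\mathbf x^\star$ is the output of $\Phi$ on the input $\mathbf r-\mathbf r^\star$, plus a term of size $O(\rho^k)$.

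By (17), $\theta\|\Phi\|_2\le\theta A<1$ on the unit circle. The impulse response of $\Phi$ decays geometrically, uniformly on $\mathcal W_\beta$. So there is $\rho'\in(\rho,1)$ such that $\theta\|\zeta\Phi(\zeta)\|_2$ stays uniformly below $1$ on $|\zeta|=1/\rho'$.

Since $\|\mathbf r_k-\mathbf r^\star\|\le\theta\|\mathbf x_k-\mathbf x^\star\|$, Parseval's identity for truncated sequences gives $\sum_k(\rho')^{-2k}\|\mathbf x_k-\mathbf x^\star\|^2<\infty$. ∎

## IV. EXAMPLES

The experiments in [1] compare NEAR-DGD with DSGT and EXTRA. We show that both, along with exact diffusion, fall under the exponential case of Theorem III.7.

DSGT with $t$ consensus steps is
$$\mathbf x_{k+1}=W^t(\mathbf x_k-\alpha\mathbf y_k),\qquad\mathbf y_{k+1}=W^t\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k,\qquad\mathbf y_0=\mathbf g_0 .$$
With $\widetilde W=(I+W)/2$ and $\mathbf x_{-1}=\mathbf g_{-1}=0$, EXTRA ($\iota=0$) and exact diffusion ($\iota=1$) are
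$$\mathbf x_{k+1}=\widetilde W(2\mathbf x_k-\mathbf x_{k-1})-\alpha\widetilde W^{\iota}(\mathbf g_k-\mathbf g_{k-1}).$$

**Corollary IV.1 (Polynomial growth).** *Consider the Ramanujan networks of a fixed degree. Each of the following methods has $\max_i\mathcal E_i\ge\sigma^2n^c$ for large $n$, with $c>0$ depending on its parameters and on the degree:*

1. *DSGT, with any fixed $t$ and any fixed $\alpha>0$ for which it is exact. This includes all sufficiently small $\alpha$.*
2. *EXTRA and exact diffusion, with any fixed $0<\alpha\le1/(3L)$.*

*Proof.* Put $b=\alpha a$. In each case below, $N$ and $D$ have finitely many common zeros, so they are coprime. Also $N(1,\lambda)=0$, and at $\lambda=1$ their ratio is $-\alpha\zeta/(1-(1-b)\zeta)$. For $b<1$, exactness therefore follows by compactness if $D$ has no zeros with $|\zeta|\le1$ and $\lambda\in[-\beta,\beta]$.

For DSGT,
$$N=-\alpha\lambda^t\zeta(1-\zeta),\qquad D=(1-\lambda^t\zeta)^2+b\lambda^t\zeta(1-\zeta).$$
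The condition for exactness holds for small $b$. Now $D(\cdot,1)$ has a simple zero at $1$, whereas $D(1,\cdot)$ has a double zero. By Lemma III.4, $D$ must vanish somewhere in $\mathbb D\times\mathcal O$.

For the other two methods, with $\nu=1-\lambda$,
$$N=-\alpha\zeta(1-\zeta)(1-\iota\nu/2),\qquad D=(1-\zeta)^2+b\zeta(1-\zeta)+\tfrac\nu2\,\zeta\big(2-\zeta-\iota b(1-\zeta)\big).$$
Here $b\le1/3$, and the Jury test for quadratics gives the condition for exactness. At $\zeta=e^{-\mathrm i\omega}$, the root of $D$ is
$$\nu=-2\mathrm ib\omega+2\big(1-\tfrac32b+\iota b^2\big)\omega^2+O(\omega^3).$$
By the equation of the ellipse, $1-\nu\in\mathcal O$ for small $\omega\ne0$, provided that
$$1-\tfrac32b+\iota b^2>\frac{\Delta(\Delta+1)}{(\Delta-2)^2}\,b^2 .$$
Since $\Delta\ge6$ and $b\le1/3$, the left side is at least $1/2$ and the right side is below $1/3$. Moving $\zeta$ slightly into $\mathbb D$ gives a zero of $D$ in $\mathbb D\times\mathcal O$.

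In all cases, Theorem III.7 and $g\ge\frac23\log_{\Delta-1}n$ give the claim. ∎

## V. CONCLUSION

The guarantee of [1] for local iterates can be improved so that its noise term does not grow with the network. On networks of bounded degree, its bias cannot also be removed by a time-invariant linear method with a fixed number of consensus steps and a linear rate independent of $n$. For fixed finite-memory protocols, the least possible noise error of the worst agent has order exactly $\log n$. NEAR-DGD$^+$ avoids this loss by increasing its number of consensus steps. In this sense, the necessity of doing so, suggested in [1] for nested methods, extends to methods with bias correction.

The lower bounds are asymptotic in $n$, and their constants are small. They use noise laws that vary with time, as the assumptions of [1] allow. They do not cover identically distributed noise, diminishing steplengths, or methods that slow down as $n$ grows. With unlimited memory, the optimal order between $\log\log n$ and $(\log n)^\epsilon$ remains open.
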